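# The approximability of critical node/edge detection problems on trees and graphs of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract** In a critical node or edge detection problem, elements of a graph are deleted, within a weight limit, so as to minimize the total cost of the pairs of nodes that stay connected. On trees the problem is polynomially solvable for unit costs and NP-hard to approximate for general 0/1 costs. We determine what lies between these extremes. When the pairs of cost 1 form a graph from a fixed hereditary class, the problem falls into one of six explicitly described levels. These admit, respectively, an exact polynomial-time algorithm, a polynomial-time approximation scheme, a constant-factor approximation, a quasi-polynomial-time approximation scheme, a linear-factor approximation, and no approximation at all. The algorithms never exceed the weight limit. They apply to graphs of bounded treewidth and, for node deletion, to graphs given with a layout of bounded mim-width. The lower bounds that separate the levels hold on weighted trees of depth two, assuming P ≠ NP, FPT ≠ W[1], or a weak form of the exponential time hypothesis.

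**Keywords** Critical node detection · Critical edge detection · Pairwise connectivity · Demand graph · Approximation scheme

**Mathematics Subject Classification** 90C27 · 90C35 · 90C39 · 68W25

## 1 Introduction

Critical node and edge detection problems ask which elements of a network should be removed, under a limited budget, to fragment it as much as possible. They arise in immunization, vulnerability analysis and computational biology; see the survey of Lalou et al. (2018). We measure fragmentation by the pairwise connectivity of Arulselvan et al. (2009), in the version where every pair of nodes has its own connection cost.

The known positive results mostly concern unit costs. For these, the node deletion problem is polynomially solvable on trees (Di Summa et al. 2011) and on graphs of bounded treewidth (Addis et al. 2013). For unit costs and unit weights, Knop et al. (2025) gave a polynomial-time algorithm for bounded clique-width and an approximation scheme parameterized by treewidth. In contrast, with general 0/1 costs it is NP-hard to decide whether the optimal value on a tree is zero (Garg et al. 1997; Di Summa et al. 2011). Di Summa and Faruk (2023) found a tractable case in between: the problem on trees is polynomially solvable for *square* costs, where a pair costs 1 if both its nodes lie in a given set and 0 otherwise. They asked for further tractable classes, noting that new ideas seemed necessary.

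The pattern of the pairs to be separated has been studied for the related multicut problem. Chekuri and Madan (2017) gave a 2-approximation when these pairs contain no large induced matching. Focke et al. (2024) and Hörsch and Marx (2025) classified patterns on embedded and almost planar graphs. For partial multicuts on trees, see Levin and Segev (2006). All these works minimize the deleted weight. Here the weight limit is a hard constraint, and the quantity to be approximated is the residual cost, which may be a tiny fraction of the total cost.

### 1.1 The problems under consideration

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes. We are given symmetric connection costs $c_{uv}\ge0$ on the pairs of distinct nodes, weights $w\ge0$ on nodes and edges, and a weight limit $W\ge0$, all rational. For a subgraph $G'$, let $c(G')$ be the total cost of the pairs joined by a path in $G'$. We use the problem names of Di Summa and Faruk (2023).

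**Problem 1** (CNDP) Minimize $c(G-S)$ over all $S\subseteq V$ with $w(S)\le W$.

**Problem 2** (CEDP) Minimize $c(G-S)$ over all $S\subseteq E$ with $w(S)\le W$.

**Problem 3** (CNEDP-1) Minimize $c(G-S)$ over all $S\subseteq V\cup E$ with $w(S)\le W$.

An $\alpha$-approximation returns a feasible solution of cost at most $\alpha$ times the optimal value. A PTAS (respectively, QPTAS) is a $(1+\varepsilon)$-approximation running in polynomial (respectively, quasi-polynomial) time for every fixed $\varepsilon>0$.

For 0/1 costs, the pairs of cost 1 are the edges of the *demand graph* $H$. Let $\mathcal H$ be a *hereditary* class of graphs, that is, a class closed under induced subgraphs. The costs are *of type* $\mathcal H$ if $H$, without its isolated nodes, belongs to $\mathcal H$. Square costs correspond to the class of complete graphs.

The classification involves the following graphs.

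- The *matching* $kK_2$ consists of $k$ disjoint edges.
- The *corona* $R_k$ is a clique on $k$ nodes with $k$ pendant nodes attached to each of them.
- The *half graph* $B_k$ has nodes $a_1,\dots,a_k,b_1,\dots,b_k$ and edges $a_ib_j$ for $i\le j$. The graph $B_k^+$ is obtained from it by turning $\{a_1,\dots,a_k\}$ into a clique.
- A graph is *co-bipartite* if its node set is the union of two cliques.

Two nodes are *twins* if every other node is adjacent to both or to neither. The *neighbourhood diversity* of a graph is its number of twin classes. The *level* of $\mathcal H$ is given by the first row below whose condition holds.

| Level | Condition on $\mathcal H$ | Example |
|---|---|---|
| 6 | contains every $kK_2$ | forests |
| 5 | contains every $R_k$ | split graphs |
| 4 | contains every $B_k$, or every $B_k^+$ | threshold graphs |
| 3 | contains every co-bipartite graph | graphs with no three independent nodes |
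| 2 | has unbounded neighbourhood diversity | complete multipartite graphs |
| 1 | has bounded neighbourhood diversity | complete graphs |

### 1.2 Our results

Besides P ≠ NP and FPT ≠ W[1], we use the hypothesis *Almost-ETH* of Manurangsi (2026). It states that there is no $\gamma>0$ for which 3SAT with $m$ clauses can be solved in time $O(2^{m^{1-\gamma}})$. Layouts and their mim-width are defined in Sect. 3.

**Theorem 1** *Fix a hereditary class $\mathcal H$ and $\varepsilon\in(0,1)$. For CNDP, CEDP and CNEDP-1 with 0/1 costs of type $\mathcal H$, the following hold.*

| Level | Algorithms | Impossible in polynomial time | Assuming |
|---|---|---|---|
| 1 | exact | | |
| 2 | PTAS | exact solution | P ≠ NP |
| 3 | constant factor; QPTAS | factor $2-\varepsilon$ | Almost-ETH |
| 4 | factor $O(n^\varepsilon)$; QPTAS | any constant factor | FPT ≠ W[1] or Almost-ETH |
| 5 | factor $O(n)$ | factor $n^{1-\varepsilon}$ | P ≠ NP |
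| 6 | | any factor | P ≠ NP |

*The algorithms are deterministic, allow arbitrary weights and, except for the QPTAS, run in polynomial time. They apply to graphs of bounded treewidth and, for CNDP, to graphs given with a layout of bounded mim-width. The lower bounds hold on trees of depth two with weights in $\{1,W+1\}$.*

Almost-ETH implies that no NP-hard problem is solvable in quasi-polynomial time. Thus the theorem gives exact characterizations.

**Corollary 1** *Assume Almost-ETH. On trees with 0/1 costs of type $\mathcal H$, each of the three problems has a PTAS if and only if $\mathcal H$ has level at most 2, a polynomial-time constant-factor approximation if and only if the level is at most 3, and a QPTAS if and only if the level is at most 4.*

In particular there is a wide gap. For every hereditary class, the problem on trees either has a QPTAS or is NP-hard to approximate within $n^{1-\varepsilon}$. The positive side of this gap extends to general costs. The *layers* of $c$ are the 0/1 costs that indicate the pairs with $c_{uv}\ge\theta$, one for each $\theta>0$.

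**Theorem 2** *Let $\mathcal H$ have level at most 4, and consider nonnegative costs whose layers are all of type $\mathcal H$. For the problems and graphs covered by the algorithms of Theorem 1, there is a QPTAS and, for every fixed $\varepsilon>0$, a polynomial-time $O(n^\varepsilon)$-approximation.*

Section 2 contains the lower bounds. Section 3 gives one dynamic program on which all the algorithms are based. Section 4 shows that, in the absence of large matchings and coronas, the cost of a component is controlled by the square of an additive function taken from a short list. In this sense, square costs are the model for all classes of level at most 4. Section 5 turns this into approximation schemes.

## 2 Hardness results on trees

All reductions use the same tree. Take a graph $H$, a partition of its nodes into possibly empty *groups* $X_1,\dots,X_N$, and an integer $g\le N$. The root of the tree has $N$ children, called hubs, and the children of the $i$th hub are the nodes of $X_i$. The demand graph is $H$, and $W=N-g$.

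For CNDP the hubs have weight 1. For CEDP the edges at the root have weight 1. All other weights are $W+1$, so both instances are also instances of CNEDP-1.

Let $e(X)$ be the number of edges of $H$ inside $X$. For a set $F$ of groups, let $e(F)$ be the number of edges inside their union. Deleting more elements never increases the cost, so the optimal values are
$$\min_{|F|=g}e(F)\ \text{ for CNDP},\qquad \min_{|F|=g}\Big(e(F)+\sum_{X_i\notin F}e(X_i)\Big)\ \text{ for CEDP}.$$

### 2.1 Matchings and coronas

The first part of the next result is essentially the classical reduction of Garg et al. (1997).

**Proposition 1** *At level 6 it is NP-hard to decide whether the optimal value is zero. At level 5 it is NP-hard to approximate it within $n^{1-\varepsilon}$.*

*Proof* Let $\Gamma$ be a graph with nodes $1,\dots,N$ and $f\ge1$ edges. We ask whether it has an independent set of size $g$. For each edge $ij$ with $i<j$, create a star with $\Lambda$ leaves, put its centre in $X_i$, and put its leaves in $X_j$.

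With $\Lambda=1$ the graph $H$ is a matching, and the optimal value is zero exactly when the independent set exists.

For level 5, make all centres pairwise adjacent, so that $H$ is an induced subgraph of a corona. If the independent set exists, the corresponding solution pays only for pairs of centres and costs at most $f^2$. Otherwise every solution costs at least $\Lambda$. Since $n\le4Nf\Lambda$, the choice $\Lambda=(5Nf^3)^{\lceil1/\varepsilon\rceil}$ gives $\Lambda/f^2>n^{1-\varepsilon}$. □

### 2.2 Half graphs

**Proposition 2** *At level 4 there is no polynomial-time constant-factor approximation if FPT ≠ W[1] or Almost-ETH holds.*

*Proof* We reduce from the problem of deciding whether a graph $\Gamma$ has a clique of size $k$, which is W[1]-complete (Downey and Fellows 1995). Assume that the nodes of $\Gamma$ are integers and that $\Gamma$ has an edge.

Create $g=k+\binom k2$ disjoint *classes* of *options*. For each $i\le k$ there is a class whose options are the nodes of $\Gamma$. For each $i<j\le k$ there is a class whose options are the ordered pairs of adjacent nodes. A $k$-clique amounts to a choice of one option per class that satisfies $2\binom k2$ equations: the two coordinates of the option for $(i,j)$ must equal the options for $i$ and $j$. Number the classes $1,\dots,g$, and let $N$ be the total number of options.

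A *comparison* consists of two classes $\gamma\le\gamma'$, an integer function $\varphi$ on the options of $\gamma$, and an integer function $\psi$ on the options of $\gamma'$. A set of options *violates* it if it contains an option $o$ of $\gamma$ and an option $o'$ of $\gamma'$ with $\varphi(o)<\psi(o')$.

Represent each equation $\varphi(o)=\psi(o')$ by the two comparisons $(\varphi,\psi)$ and $(-\varphi,-\psi)$. For each class add one comparison with $\gamma=\gamma'$ and $\varphi=\psi$ injective. Any two distinct options of that class violate it. Hence $\Gamma$ has a $k$-clique if and only if some set of $g$ options violates no comparison. Number the comparisons $1,\dots,L$ by nondecreasing $\gamma+\gamma'$, and note that $L=O(k^2)$.

Suppose that there is an $\alpha$-approximation, and put
$$\rho=\lfloor\alpha L^2\rfloor+1,\qquad\Lambda=(NL)^2\rho^{L+1},\qquad M=\Lambda\rho^L .$$
There is one group for each option. For the $\ell$th comparison:

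- each option $o$ of $\gamma$ receives $\rho^\ell$ new *$a$-nodes* with label $(\ell,\varphi(o))$;
- each option $o'$ of $\gamma'$ receives $\Lambda\rho^{L-\ell}$ new *$b$-nodes* with label $(\ell,\psi(o'))$.

An $a$-node is adjacent to a $b$-node if its label is lexicographically smaller. Sorting the nodes by label, with $b$-nodes first in case of ties, shows that this graph is an induced subgraph of a half graph. If $\mathcal H$ contains the graphs $B^+_j$ rather than the half graphs, also make the $a$-nodes pairwise adjacent. This adds at most $(NL\rho^L)^2=M/\rho$ edges.

No group contains an edge between an $a$-node and a $b$-node. Indeed, for an option of class $\gamma$, the $a$-nodes come from comparisons whose classes sum to at least $2\gamma$, and the $b$-nodes from comparisons whose classes sum to at most $2\gamma$. The sums coincide only for the comparison of $\gamma$ with itself, where the two labels are equal.

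If $\Gamma$ has no $k$-clique, then any $g$ groups violate some comparison $\ell$, and span at least $\rho^\ell\Lambda\rho^{L-\ell}=M$ edges.

If $\Gamma$ has a $k$-clique, choose the corresponding groups. Every edge among them between an $a$-node and a $b$-node goes from a comparison $\ell$ to a comparison $\ell'>\ell$. Each pair $\ell<\ell'$ accounts for $\rho^\ell\Lambda\rho^{L-\ell'}\le M/\rho$ such edges. So, for CNDP as well as CEDP, the cost is at most
$$\Big(\tbinom L2+1\Big)M/\rho\le L^2M/\rho<M/\alpha .$$

The approximation therefore decides the clique problem. Since $n\le4(NL)^3\rho^{2L+1}$, it does so in time $k^{O(k^2)}|V(\Gamma)|^{O(1)}$, which implies FPT = W[1].

This also contradicts Almost-ETH. Split the $m$ clauses of a formula evenly into $k=\lceil m^{1/3}\rceil$ blocks. Let the nodes of $\Gamma$ be the satisfying assignments of the blocks, and join consistent assignments of different blocks. Satisfiability is then decided in time $2^{O(m^{2/3}\log m)}$. □

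### 2.3 Co-bipartite graphs

We use Theorem 1 of Manurangsi (2026), which implies the following under Almost-ETH. For every fixed $\theta>0$, no polynomial-time algorithm, given $\Gamma$ and $k\ge2$, distinguishes the case in which $\Gamma$ has a $k$-clique from the case in which any $k$ nodes span at most $\theta\binom k2$ edges.

**Proposition 3** *Assuming Almost-ETH, at level 3 there is no polynomial-time $(2-\varepsilon)$-approximation.*

*Proof* Let $H$ consist of two cliques $\{a_u:u\in V(\Gamma)\}$ and $\{b_u:u\in V(\Gamma)\}$, together with the edges $a_ub_v$ for all distinct nonadjacent nodes $u,v$ of $\Gamma$. All groups are singletons and $g=2k$. The two copies of a $k$-clique give cost $k(k-1)$.

In the other case, take any $2k$ nodes of $H$. They are copies of between $k$ and $2k$ nodes of $\Gamma$, which by averaging span at most $\theta\binom{2k}2$ edges. So at most $k+2\theta\binom{2k}2$ pairs of the chosen nodes are nonadjacent in $H$. The cost is thus at least
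$$2k(k-1)-2\theta k(2k-1)\ge(2-6\theta)k(k-1).$$
It remains to take $\theta<\varepsilon/6$. □

### 2.4 Unbounded neighbourhood diversity

Lozin (2018) determined the minimal hereditary classes of unbounded neighbourhood diversity. By his theorem, for every hereditary class of unbounded neighbourhood diversity one can choose a relation $\diamond\in\{=,\ne,\le\}$, and declare each of two sides to be a clique or an independent set, so that the following holds. For every $k$, the class contains the graph with sides $\{a_1,\dots,a_k\}$ and $\{b_1,\dots,b_k\}$ in which $a_ib_j$ is an edge exactly when $i\diamond j$.

**Proposition 4** *At level 2 the three problems are NP-hard.*

*Proof* Again we ask whether a graph $\Gamma$ on $1,\dots,N$ has an independent set of size $g$. For each pair $i<j$ reserve a block of four consecutive indices, written here as $1,2,3,4$. Put the *couple* $\{a_1,b_2\}$ in $X_i$, and put one of the couples $\{a_2,b_3\}$ and $\{a_3,b_4\}$ in $X_j$.

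When $\diamond$ is $=,\ne,\le$, the number of $a$–$b$ edges between the two couples is respectively $1,1,2$ for the first choice and $0,2,1$ for the second. The two choices always differ by one. Take the larger if $ij$ is an edge of $\Gamma$, and the smaller otherwise. Let $H$ be induced by the nodes used.

A set $F$ of $g$ groups contains $g(N-1)$ couples, and exactly $\binom g2$ pairs of them share a block. The number of $a$–$b$ edges inside a couple depends only on $\diamond$, and so does the number between two couples in different blocks. The numbers of $a$–$a$ and $b$–$b$ edges do not depend on $F$ either.

Hence $e(F)$ is a known constant plus the number of edges of $\Gamma$ spanned by the indices in $F$. All $e(X_i)$ are equal, so for CEDP only the constant changes. □

## 3 A dynamic programming algorithm

We describe the algorithms for CNDP, and treat the other problems in Sect. 5.4. In this section the costs are nonnegative integers, and $e(X)$ is the total cost of all pairs in $X$. Thus $c(G[X])\le e(X)$, with equality when $G[X]$ is connected.

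A *layout* of $G$ is a rooted binary tree $T$ whose leaves are the nodes of $G$. We call the vertices of $T$ *positions*, write $V_x$ for the set of leaves at or below position $x$, and fix a post-order of the positions. The layout has *mim-width* at most $\omega$ if, for every $x$, the bipartite graph formed by the edges between $V_x$ and $V\setminus V_x$ has no induced matching with more than $\omega$ edges.

Layouts of bounded mim-width can be computed in polynomial time for graphs of bounded treewidth (Bodlaender 1996; Vatshelle 2012), for graphs of bounded clique-width (Oum and Seymour 2006; Vatshelle 2012), and for interval and permutation graphs (Belmonte and Vatshelle 2013). We regard $\omega$ as a constant.

For $X\subseteq V_x$, let $\partial_xX$ be the set of nodes outside $V_x$ with a $G$-neighbour in $X$. In a minimal subset of $X$ with the same outside neighbourhood, every node has a private outside neighbour, so this subset has at most $\omega$ nodes. Hence $\partial_xX$ takes at most $(n+1)^\omega$ values. Indexing tables by these sets is standard (Bui-Xuan et al. 2013).

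### 3.1 Tests

The algorithm will repeatedly replace part of a component with another set that resembles it. We describe resemblance by a family $\mathcal Q$ of *tests*, that is, properties of subsets of $V$. Every test that we use can be evaluated in time polynomial in $n$ and the length of its description.

For $C^*\subseteq V$, consider the following game. Initially $C=C^*$. The positions are visited in post-order. At position $x$, the *player* names a test in $\mathcal Q$ passed by $C\cap V_x$. An *opponent* then replaces $C\cap V_x$ with any subset of $V_x$ that passes this test.

We call $\mathcal Q$ *$\alpha$-safe* if, for every $C^*$, the player can ensure that $e(C)\le\alpha\,e(C^*)$ throughout the game. The strategy is used only in the analysis and need not be efficiently computable.

### 3.2 The recursion

A *partial solution* at $x$ is a tuple $(X_0;X_1,\dots,X_j)$ of pairwise disjoint subsets of $V_x$, with $j\le\omega$, such that no edge of $G$ joins two of the sets. The set $X_0$ is *closed* and the others are *open*. Empty sets are allowed. The weight of the tuple is that of the nodes of $V_x$ lying in none of the sets. Its *signature* is
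$$\big(j,\ \partial_xX_0,\dots,\partial_xX_j,\ c(G[X_0])\big).$$

We process the positions in post-order.

- At a leaf, all partial solutions are *candidates*.
- At an internal position, take one stored partial solution from each child. Put both closed sets into $X_0$, and put each open set into one of $X_0,\dots,X_j$. Every partial solution obtained in this way is a candidate.
- For each signature and each tuple $(Q_1,\dots,Q_j)\in\mathcal Q^j$, consider the candidates with that signature in which $X_i$ passes $Q_i$ for all $i\ge1$. If there are any, *store* one of minimum weight.

Each partial solution stored at the root defines a set of deleted nodes. We return the best feasible one.

**Lemma 1** *If $\mathcal Q$ is $\alpha$-safe, this algorithm is an $\alpha$-approximation for CNDP. For fixed $\omega$, its running time is polynomial in the input size, in $e(V)$, and in the length of the list $\mathcal Q$.*

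*Proof* There are at most $(\omega+1)(n+1)^{\omega(\omega+1)}(e(V)+1)$ signatures at each position, which gives the running time.

Let $S^*$ be optimal. We run one game for each component $C^*$ of $G-S^*$, and denote its current set by $C$. A component *crosses* $x$ if it meets both $V_x$ and its complement. Choosing one edge leaving $V_x$ in each such component gives an induced matching, so at most $\omega$ components cross $x$.

Call $C^*$ *finished* once a position $x$ with $C^*\subseteq V_x$ has been visited. Call a position *current* if it has been visited and no proper ancestor has. We maintain the sets $C$ of the unfinished components, and a set $D_x\subseteq V_x$ for each current $x$, with these properties:

(a) The sets are pairwise disjoint, no edge of $G$ joins two of them, and the nodes in none of them have total weight at most $W$.

(b) The sum of $c(G[D_x])$ over the current positions is at most $\alpha$ times the sum of $e(C^*)$ over the finished components.

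(c) If $C^*$ is unfinished, then $C$ and $C^*$ agree on the unvisited leaves. Moreover, $C\cap V_x=\emptyset$ for every current $x$ with $C^*\cap V_x=\emptyset$.

(d) For every current $x$, the tuple $(D_x;C_1\cap V_x,\dots,C_j\cap V_x)$ is stored at $x$, where $C_1^*,\dots,C_j^*$ are the components crossing $x$.

These hold initially. Suppose that $x$ is visited next. Let $D$ be the union of the sets $D_{x'}$ of its children and of the sets $C$ of the components that now become finished. By (c), $D\subseteq V_x$. Each of these sets $C$ satisfies $e(C)\le\alpha e(C^*)$, so taking $D_x=D$ would preserve (b). By (a), (c) and (d), the tuple
$$(D;C_1\cap V_x,\dots,C_j\cap V_x),$$
formed with the components crossing $x$, is a candidate.

Let $Q_i$ be the test named by the player of $C_i^*$. The algorithm stores some $(X_0;X_1,\dots,X_j)$ with the same signature and no larger weight, in which each open set $X_i$ passes $Q_i$. Put $D_x=X_0$, and let the opponent replace $C_i\cap V_x$ with $X_i$. In all other games the opponent changes nothing.

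Properties (b)–(d) follow directly. For (a), only edges leaving $V_x$ need to be checked. They cause no violation, because each new set has the same outside neighbours as the set it replaces.

After the root is visited, all components are finished. By (a), (b) and (d), a feasible solution of cost at most $\alpha\,c(G-S^*)$ has been stored. □

### 3.3 Levels 1 and 5

From now until Sect. 5.3 the costs are 0/1, and we regard $H$ as a graph on all of $V$. The added isolated nodes increase the neighbourhood diversity by at most one, and take part in none of the configurations that we exclude.

We use the following fact (Balas and Yu 1989; Tsukiyama et al. 1977), as Chekuri and Madan (2017) do for multicuts: *if $H$ has no induced $tK_2$, then it has $n^{O(t)}$ maximal independent sets, and they can be listed in time $n^{O(t)}$.*

**Proposition 5** *Given a layout of bounded mim-width, CNDP is polynomially solvable at level 1, and has a polynomial-time $n$-approximation at level 5.*

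*Proof* The value $e(X)$ depends only on the number of nodes of $X$ in each twin class. At level 1, the tests that prescribe these numbers form a 1-safe family of polynomial size.

At level 5, use the tests "$|X\setminus J|=i$", where $J$ is a maximal independent set of $H$ and $0\le i\le n$. Given $C^*$, delete one end of each edge of $H[C^*]$ and extend the rest to a maximal independent set $J$. The player keeps $|C\setminus J|$ constant. Then $e(C)\le n|C\setminus J|\le n\,e(C^*)$. □

## 4 Bounding the costs by squares

In this section adjacency refers to $H$, and $N(Y)$ is the set of nodes with a neighbour in $Y$.

A *$t$-star system* consists of nodes $v_1,\dots,v_t$ and pairwise disjoint $t$-element sets $P_1,\dots,P_t$ with independent union, such that $v_i$ is adjacent to all of $P_i$ and to no node of $P_j$ for $j\ne i$. A *$t$-ladder* consists of nodes $v_1,\dots,v_t$ and pairwise nonadjacent nodes $u_1,\dots,u_t$, such that $u_iv_j$ is an edge exactly when $i\le j$. We call $H$ *$t$-tame* if it has no induced $tK_2$ and no $t$-star system.

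By Ramsey's theorem, when $t$ is large the nodes $v_i$ contain a large clique or a large independent set. A star system then contains a large induced corona or matching, and a ladder contains a large induced $B_k^+$ or $B_k$. This gives the following.

**Observation 1** *If $\mathcal H$ has level at most 4, there is $t\ge2$ such that all graphs in $\mathcal H$ are $t$-tame. If the level is at most 3, then $t$ can be chosen so that they also have no $t$-ladder.*

### 4.1 Two covering properties

**Lemma 2** *Let $H$ be $t$-tame. For every $C\subseteq V$ there is a maximal independent set $J$ of $H$ with $|C\setminus J|\le2t\sqrt{e(C)}$.*

*Proof* Let $m=e(C)$. Remove from $H[C]$ the nodes of degree greater than $\sqrt m$; there are at most $2\sqrt m$ of them. In the remaining graph take an inclusionwise maximal induced matching, which has at most $t-1$ edges. By maximality, the neighbours of its endpoints meet every remaining edge. There are at most $2(t-1)\sqrt m$ such neighbours. Remove them too, and extend what is left to a maximal independent set of $H$. □

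**Lemma 3** *Let $H$ be $t$-tame, let $J$ be independent, and let $Z\subseteq V$. There is $Y\subseteq Z$ with $|Y|\le t$ such that every node of $Z$ has fewer than $t$ neighbours in $J\setminus N(Y)$.*

*Proof* If $|Z|\le t$, take $Y=Z$. Otherwise choose $Y\subseteq Z$ of size $t$ maximizing $|N(Y)\cap J|$. Suppose that some $v\in Z$ has at least $t$ neighbours in $J\setminus N(Y)$. Then every $y\in Y$ has at least $t$ neighbours in $J\setminus N(Y\setminus\{y\})$, since otherwise exchanging $y$ for $v$ would improve $Y$. These neighbours and $Y$ form a $t$-star system, a contradiction. □

### 4.2 Potentials

A *potential* is a function $p:V\to[0,\infty]$. We write $p(X)=\sum_{v\in X}p(v)$. An edge $uv$ of $H$ whose ends have finite potential is *heavy* if $p(u)p(v)\ge1$, and *light* otherwise. If $p(X)<\infty$, the number $h(X)$ of heavy edges inside $X$ satisfies
$$h(X)\le p(X)^2/2. \tag{1}$$

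The next lemma is the main structural result.

**Lemma 4** *Let $H$ be $t$-tame, and choose $\lambda$ and $s$ in one of two ways:*

*(A) $\lambda$ is any integer with $2\le\lambda\le n$, and $s=1+\lceil\log_\lambda n\rceil$;*

*(B) if $H$ has no $t$-ladder, $\lambda=2$ and $s$ is a suitable constant depending only on $t$.*

*Put $\kappa=2t+\lambda+ts$. In time $n^{O(ts)}$ one can list a family $\mathcal P$ of potentials such that:*

*(i) each $p\in\mathcal P$ has at most $2s$ finite positive values, all of the form $\lambda^i$ with $i$ an integer and $|i|\le\lceil\log_\lambda n\rceil$;*

*(ii) if $p\in\mathcal P$ and $p(X)<\infty$, then $X$ spans at most $t\,p(X)$ light edges;*

*(iii) for every $C\subseteq V$ there is $p\in\mathcal P$ with $p(C)\le\kappa\sqrt{e(C)}$.*

*Proof* Choose, in all possible ways, a maximal independent set $J$, a set $I\subseteq\{0,\dots,\lceil\log_\lambda n\rceil\}$ with $|I|\le s$, and a set $Y_i$ of at most $t$ nodes for each $i\in I$. There are $n^{O(ts)}$ choices. For each of them define
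$$p(u)=\max\{\lambda^{-i}: i\in I,\ u\in N(Y_i)\}\qquad\text{for }u\in J,$$
$$p(v)=\min\{\lambda^{i}: i\in I,\ v\text{ has fewer than $t$ neighbours in }J\setminus N(Y_i)\}\qquad\text{for }v\notin J,$$
with $\max\emptyset=0$ and $\min\emptyset=\infty$. Property (i) is clear.

Nodes outside $J$ have potential at least 1. So a light edge joins some $v\notin J$ to some $u\in J$. If $p(v)=\lambda^i$, then $p(u)<\lambda^{-i}$, and hence $u\notin N(Y_i)$. Thus $v$ lies on fewer than $t$ light edges. Since $|X\setminus J|\le p(X)$, property (ii) follows.

For (iii), let $m=e(C)$ and take $J$ from Lemma 2. If $m=0$, the choice $I=\emptyset$ gives $p(C)=0$. Assume $m\ge1$.

For $v\in C\setminus J$, let $d_v$ be its number of neighbours in $C\cap J$, and let $i(v)$ be the least integer $i\ge0$ with $d_v\le\lambda^i\sqrt m$. Let $I$ be the set of values $i(v)$. They are all at most $\lceil\log_\lambda n\rceil$. For $i\in I$, obtain $Y_i$ by applying Lemma 3 to $\{v\in C\setminus J:i(v)=i\}$.

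The resulting potential satisfies $p(v)\le\lambda^{i(v)}\le1+\lambda d_v/\sqrt m$ on $C\setminus J$. Since $\sum d_v\le m$, we get $p(C\setminus J)\le(2t+\lambda)\sqrt m$. Moreover $|N(Y_i)\cap C\cap J|\le t\lambda^i\sqrt m$, so
$$p(C\cap J)\le\sum_{i\in I}\lambda^{-i}\cdot t\lambda^i\sqrt m=t|I|\sqrt m .$$
It remains to show that $|I|\le s$. In case (A) this is immediate.

In case (B), let $\varrho$ be such that every colouring of the pairs of a $\varrho$-element set with $2^t$ colours has a monochromatic subset of size $t$. Put $s=(t+2)\varrho$, and suppose that $|I|>s$. Then $I$ contains $i_1<\dots<i_\varrho$ with $i_1\ge t+2$ and with consecutive differences at least $t+2$. Choose $v_j$ with $i(v_j)=i_j$.

The node $v_j$ has more than $2^{i_j-1}\sqrt m$ neighbours in $C\cap J$, while $v_1,\dots,v_{j-1}$ together have at most $2^{i_j-2}\sqrt m$. As $2^{i_j-2}\ge t$, there are distinct neighbours $u_{j,1},\dots,u_{j,t}\in J$ of $v_j$ that are adjacent to none of $v_1,\dots,v_{j-1}$.

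Colour each pair $j<j'$ with the set $\{a:u_{j,a}\text{ is adjacent to }v_{j'}\}$, and take $t$ indices forming a monochromatic set. If the colour is empty, these indices give a $t$-star system. If the colour contains some $a$, the nodes $v_j$ and $u_{j,a}$ give a $t$-ladder. Both are excluded. □

By (i), the finite values of $p(X)$ lie in a known set of at most $n^5+1$ numbers. So there are $n^{O(ts)}$ tests of the form "$p(X)=\mu$" with $p\in\mathcal P$.

Given $C^*$ with $e(C^*)=m$, the player takes $p$ from (iii) and uses these tests to keep $p(C)$ constant. By (1) and (ii), and since $\kappa\ge2t$,
$$e(C)\le\kappa^2m/2+t\kappa\sqrt m\le\kappa^2m .$$
The family is therefore $\kappa^2$-safe. Applying Lemma 1 with choice (B), or with choice (A) and $\lambda=\lceil n^{\varepsilon/2}\rceil$, gives the next result.

**Proposition 6** *Given a layout of bounded mim-width, CNDP has a polynomial-time constant-factor approximation at every level up to 3, and a polynomial-time $O(n^\varepsilon)$-approximation at level 4.*

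## 5 Approximation schemes

Potentials let us treat each component like an instance of a dense problem: an additive error that is small compared with $p(C^*)^2$ is small compared with $e(C^*)$. We then adapt two ideas from dense optimization. One is to estimate degrees from a sample (Arora et al. 1999). The other is to change one small piece of the solution at a time (Goldreich et al. 1998).

### 5.1 Light edges and sketches

Let $H$ be $t$-tame. Apply Lemma 4 with $\lambda=2$, and set
$$K=4t\kappa/\varepsilon,\qquad r=\lceil140K^2/\varepsilon\rceil,\qquad\eta=r^{-2}.$$

We first enlarge $\mathcal P$. For each set $Z$ of at most $K^2/2$ nodes and each maximal independent set $J$, add the potential that equals 1 on $Z$, 0 on $J\setminus(Z\cup N(Z))$, and $\infty$ elsewhere. These potentials satisfy (i) and have no light edges. The enlarged family has size $n^{O(ts+K^2)}$.

**Lemma 5** *For every $C^*\subseteq V$, with $m=e(C^*)$, there is $p\in\mathcal P$ such that $p(C^*)\le K\sqrt m$ and every $X$ with $p(X)\le p(C^*)$ spans at most $\varepsilon m/2$ light edges.*

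*Proof* If $\sqrt m\ge K/2$, use Lemma 4(iii). The number of light edges is then at most $t\kappa\sqrt m\le\varepsilon m/2$. Otherwise let $Z$ be the set of non-isolated nodes of $H[C^*]$, so that $|Z|\le2m\le K^2/2$, and choose $J\supseteq C^*\setminus Z$. The corresponding new potential has $p(C^*)=|Z|\le K\sqrt m$. □

Let $\delta\ge1$ be an upper bound on the VC-dimension of the family of open neighbourhoods in $H$. One can always take $\delta=\log_2n$. We use the sampling theorem of Vapnik and Chervonenkis (1971), with the bound of Li et al. (2001). It gives an integer $q=O(\delta/\eta^2)$ with the following property. For every nonempty $R\subseteq V$ there is a sequence of $q$ elements of $R$ such that, for every node $v$, the fraction of its terms adjacent to $v$ is within $\eta$ of the fraction of $R$ adjacent to $v$.

Fix $p\in\mathcal P$. All nodes considered below have finite potential. Let $\deg_R(v)$ be the number of heavy edges from $v$ to $R$, and let
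$$b(X,R)=\sum_{v\in X}\deg_R(v).$$
Then $b$ is symmetric and $h(X)=b(X,X)/2$.

A *sketch* specifies, for each finite positive value $\pi$ of $p$, an integer $0\le n_\pi\le n$ and nodes $a_{\pi,1},\dots,a_{\pi,q}$. We identify it with the function
$$d(v)=\sum_\pi\frac{n_\pi}q\,\big|\{j:a_{\pi,j}v\text{ is a heavy edge}\}\big| ,$$
and write $d(X)=\sum_{v\in X}d(v)$. There are $n^{O(sq)}$ sketches. We say that $d$ *fits* $R$ if $|\deg_R(v)-d(v)|\le\eta\,p(v)p(R)$ for all $v$. In this case, for all $X$,
$$|b(X,R)-d(X)|\le\eta\,p(X)p(R). \tag{2}$$

**Lemma 6** *Every set $R$ with $p(R)<\infty$ is fitted by some sketch.*

*Proof* Nodes of potential 0 lie on no heavy edge. For $\pi>0$, let $R_\pi=\{u\in R:p(u)=\pi\}$ and $n_\pi=|R_\pi|$. If $R_\pi$ is nonempty, take the nodes $a_{\pi,j}$ from the sampling theorem applied to $R_\pi$.

Fix $v$. If $\pi p(v)<1$, then $R_\pi$ contributes zero to both $\deg_R(v)$ and $d(v)$. Otherwise all edges from $v$ to $R_\pi$ are heavy, and the two contributions differ by at most $\eta|R_\pi|\le\eta\,p(v)p(R_\pi)$. Now sum over $\pi$. □

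### 5.2 The tests and the strategy

A test is specified by a potential $p\in\mathcal P$, a set $U$ that is empty or of the form $V_y$, two sketches $d_1,d_2$, and finite numbers $\mu_1,\mu_2,\nu$. A set $X$ passes it if
$$p(X\cap U)=\mu_1,\qquad p(X\setminus U)=\mu_2,\qquad d_1\text{ fits }X\cap U,\qquad d_2(X\setminus U)=\nu. \tag{3}$$
The number $\nu$ ranges over the multiples of $1/q$ between 0 and $2sn^2$. So there are $n^{O(ts+K^2+sq)}$ tests.

**Lemma 7** *The tests (3) form a $(1+\varepsilon)$-safe family.*

*Proof* Given $C^*$, let $m=e(C^*)$, take $p$ from Lemma 5, and put $M=p(C^*)$. The player uses only this potential. Every move at a position $x$ then preserves $p(C\cap V_x)$. Consequently $p(C)=M$ at all times, and
$$p(C\cap V_x)=p(C^*\cap V_x)\quad\text{until a proper ancestor of $x$ is visited}. \tag{4}$$
We divide the game into fewer than $10r$ phases and show that $h(C)$ grows very little in each.

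*Marked positions.* We mark positions from the bottom up. A marked proper descendant of $x$ is *highest* if no marked position lies strictly between it and $x$.

1. If $x$ has at least two highest marked descendants, mark $x$.
2. Otherwise let $U_x=V_y$ if $y$ is the only one, and $U_x=\emptyset$ if there is none. Mark $x$ if $p(C^*\cap(V_x\setminus U_x))>M/r$.

The sets $V_x\setminus U_x$ of the positions marked by the second rule are pairwise disjoint, so there are fewer than $r$ such positions. In the forest that ancestry defines on the marked positions, those marked by the first rule have at least two children, and all leaves are marked by the second rule. Hence fewer than $2r$ positions are marked in total.

*Phases.* Deleting the marked positions splits $T$ into fewer than $4r$ connected regions, because the top of a region is the root or a child of a marked position. A region with top $z$ is the subtree of $z$, minus the subtree of the highest marked descendant $y$ of $z$ if there is one. Thus the region forms at most two runs of consecutive positions in the post-order: one before the subtree of $y$ and one immediately after it.

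Each such run is a phase, with $U=U_z$. Each marked position $z$ is also a phase by itself, with $U=V_z$. There are fewer than $10r$ phases. Every position $x$ of a phase satisfies $V_x\subseteq V_z$, and either $U\subseteq V_x$ or $U\cap V_x=\emptyset$.

*Play during a phase.* Let $C$ be the set at the start of the phase, and put
$$O=C\cap U,\qquad A=C\cap(V_z\setminus U),\qquad R=C\setminus A .$$
We have $p(A)\le M/r$. For a marked position this holds because $A=\emptyset$. For a run it follows from (4), since $z$ is unmarked and no proper ancestor of $z$ or $y$ has been visited yet.

By Lemma 6, the player can choose a sketch $d_1$ fitting $O$ and a sketch $d_2$ fitting $R$. At a position $x$ with $U\subseteq V_x$, the player names the test with $U,d_1,d_2$ and the current values of $\mu_1,\mu_2,\nu$. At any other position of the phase, the player does the same with the empty set in place of $U$ and the zero sketch in place of $d_1$.

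Let $C'$ be the set after any move of the phase, and define $O',A',R'$ accordingly. By induction on the moves, the named tests are legal, nothing changes outside $V_z$, and
$$p(O')=p(O),\qquad d_1\text{ fits }O',\qquad p(A')=p(A),\qquad d_2(A')=d_2(A).$$

*The error of a phase.* The sets $R$ and $R'$ differ only in that $O$ is replaced by $O'$, and $d_1$ fits both $O$ and $O'$. By (2),
$$|b(X,R')-b(X,R)|\le2\eta M^2\quad\text{whenever }p(X)\le M. \tag{5}$$
Apply (5) with $X=R'$ and with $X=R$. By the symmetry of $b$, this gives $h(R')\le h(R)+2\eta M^2$. Next, by (5) and by (2) for $d_2$,
$$b(A',R')\le b(A',R)+2\eta M^2\le d_2(A')+3\eta M^2=d_2(A)+3\eta M^2\le b(A,R)+4\eta M^2 .$$
Finally, $h(A')\le M^2/(2r^2)$ by (1). Adding the three bounds,
$$h(C')=h(R')+b(A',R')+h(A')\le h(C)+7M^2/r^2 .$$

Over the whole game, the number of heavy edges therefore increases by at most $70M^2/r\le70K^2m/r\le\varepsilon m/2$. It is initially at most $m$. By Lemma 5 there are never more than $\varepsilon m/2$ light edges. Hence $e(C)\le(1+\varepsilon)m$ throughout. □

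**Proposition 7** *Given a layout of bounded mim-width, CNDP has a QPTAS at every level up to 4, and a PTAS at level 2.*

*Proof* Combine Lemmas 1 and 7. With choice (A) in Lemma 4, both $s$ and $\delta$ are $O(\log n)$. The number of tests is then $n^{(\varepsilon^{-1}\log n)^{O(1)}}$.

At level 2, choice (B) makes $s$ constant. It remains to bound $\delta$. By Theorem 3.3 of Bousquet et al. (2015), a hereditary class in which closed neighbourhoods have unbounded VC-dimension contains all bipartite graphs, all split graphs, or all co-bipartite graphs. Matchings are bipartite and coronas are split, so none of these cases occurs at level 2.

If open neighbourhoods shatter a set of $k$ nodes, then the closed neighbourhoods of the non-isolated nodes have at least $2^k-k-1$ traces on it. By Sauer's lemma, $k$ is bounded. So $\delta$ is constant, and there are $n^{O(\varepsilon^{-12})}$ tests. □

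### 5.3 General connection costs

We now prove Theorem 2 for CNDP. We may assume that $\varepsilon\le1/2$ and that $n$ exceeds any fixed constant.

First run the algorithm on the layer consisting of all pairs of positive cost. This finds a solution of cost zero if one exists. Otherwise, by trying all possibilities, we may assume that we know the largest cost $\gamma$ of a pair connected in an optimal solution. Then $\gamma\le\mathrm{OPT}\le n^2\gamma$.

Put $\xi=\varepsilon\gamma/n^2$, $\Lambda=\lceil n^6/\varepsilon\rceil$ and $c'_{uv}=\min\{\lfloor c_{uv}/\xi\rfloor,\Lambda\}$. The optimal value for $c'$ is at most $\mathrm{OPT}/\xi\le n^4/\varepsilon$. If $\alpha<n^2$, an $\alpha$-approximate solution for $c'$ therefore connects no pair with $c'_{uv}=\Lambda$. Its original cost is thus at most
$$\alpha\,\mathrm{OPT}+\xi n^2\le(\alpha+\varepsilon)\mathrm{OPT}.$$

For $\beta>1$, round each positive $c'_{uv}$ down to the nearest number $\lceil\beta^j\rceil$ with $j$ a nonnegative integer. This loses a factor of at most $\beta$. The resulting integer costs are a positive combination of $L\le1+\log_\beta\Lambda$ layers of $c$.

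Take an $\alpha_0$-safe family for each of these layers, and form all conjunctions of one test from each family. The player can follow the $L$ strategies simultaneously, since a reply that passes a conjunction is legal in each separate game. So the conjunctions are $\alpha_0$-safe for the rounded costs, and Lemma 1 applies.

With $\beta=1+\varepsilon$ and the tests of Lemma 7, we have $L=O(\varepsilon^{-1}\log(n/\varepsilon))$. This gives ratio $1+O(\varepsilon)$ in quasi-polynomial time. With $\beta=\lceil n^\varepsilon\rceil$ and the tests of Sect. 4.2, the number $L$ is constant for fixed $\varepsilon$. This gives ratio $O(n^{2\varepsilon})$ in polynomial time. Rescaling $\varepsilon$ completes the argument.

### 5.4 Removing edges

We use the subdivision from Lemma 1 of Di Summa and Faruk (2023). Subdivide each edge with a new node that inherits its weight and has zero connection costs. This turns CNEDP-1 into an equivalent instance of CNDP. For CEDP, also give every original node weight $W+1$.

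The demand graph, or each layer, gains only isolated nodes. If $G$ has bounded treewidth, so does the subdivided graph, and it has $O(n)$ nodes. All our algorithms therefore carry over. Together with Propositions 1–7 and Sect. 5.3, this proves Theorems 1 and 2.

## 6 Concluding remarks

Some restriction on $G$ is needed for any result of this kind. On general graphs with unit costs, deciding whether the optimal value of CNDP is zero is the vertex cover problem.

Our lower bounds use weights to make some elements undeletable. We do not know the corresponding classification for trees with unit weights.

The exponent of our PTAS depends on $\varepsilon$. It would be interesting to determine which classes of level 2 admit running time $f(\varepsilon)n^{O(1)}$. Complete multipartite demand graphs, which model the separation of given communities from one another, are a natural first case.
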